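# High-dimensional Learning Dynamics at the Edge of Stability: From the Neural Tangent Kernel to the Conjugate Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural tangent kernel (NTK) theory describes gradient descent only while the learning rate is below $2/\lambda_{\max}$, with $\lambda_{\max}$ the largest NTK eigenvalue. We determine what a network learns when its learning rate is slowly warmed up past this value. For any smooth architecture, we prove under a nondegeneracy condition that gradient descent with vanishing label noise converges to a deterministic path on the set of interpolators, however many eigenvalues are critical. We then solve this path exactly for wide nonlinear two-layer networks on a high-dimensional Gaussian mixture. There are three critical learning rates. Warm-up first pushes the spiked NTK eigenvalue back to the Marčenko–Pastur edge, and then deforms the bulk of the NTK into that of the conjugate kernel (CK). The trained kernel, the predictor and the test error are explicit functions of the final learning rate.

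## 1. Introduction

A wide network trained with a small learning rate behaves as a linear model with a fixed kernel, the NTK [11, 13]. In practice, the learning rate is often raised gradually to values at which this linear model diverges. The network then adjusts its curvature and remains at the *edge of stability* [4, 9, 12]. Which predictor it selects there is not determined by NTK theory.

Building on [10], Du, Ling, Qiu and Liao [8] computed the training error of wide networks on a two-class Gaussian mixture in the NTK regime. Their formula involves a Marčenko–Pastur bulk and, above a signal-to-noise threshold, an isolated eigenvalue. They emphasize the effect of this phase transition on learning. In this paper we keep their data model and go beyond the stability threshold, where the spike and the bulk edge give rise to different phases of training. We obtain:

(i) a limit theorem for slow warm-up, valid for any depth and any multiplicity of the top eigenvalue (Theorem 1);

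(ii) the exact kernel of a two-layer network after warm-up (Theorem 2); and

(iii) its exact predictor, test mean squared error (MSE) and classification error (Theorem 3).

The idea that oscillations enforce a constraint on the curvature is due to Damian, Nichani and Lee [6], who analyze a single unstable eigenvalue. The description by a semidefinite multiplier is the *central flow* of Cohen et al. [5], which is derived heuristically. Our limiting path is its form on the interpolation manifold, and is a sweeping process in the sense of Moreau [17]. Rigorous curvature-reducing limits are known for normalized gradient descent [1] and for scale-invariant networks [15], assuming a simple top eigenvalue. No such gap is available at a Marčenko–Pastur edge. Large steps without warm-up lead to the catapult phase [14, 19]. Precise high-dimensional results for large steps treat one or two updates [2, 7, 16]. To our knowledge, none of the earlier work gives the exact test error of a nonlinear network trained to interpolation beyond the NTK stability threshold.

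**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $(t)^+=\max(t,0)$. The constants $C,\kappa>0$ may change from line to line.

**Organization of the paper.** Section 2 gives the model, Section 3 the results, and Section 4 their consequences and limitations. The proofs are in the appendices.

## 2. System Model and Preliminaries

### 2.1. System model

As in [8], the labels $y_i$ are independent uniform signs and $\sqrt p\,x_i\sim\mathcal N(y_i\mu,I_p)$. Let $X\in\mathbb R^{p\times n}$ and $y\in\mathbb R^n$ be the training set, and let $(X',y')$ be an independent test set of the same size. The network is

$$f(x)=\frac1{\sqrt d}\sum_{j=1}^d a_j\sigma(w_j^\top x).$$

Both layers are trained, and $f_0$ denotes the network at initialization.

**Assumption 1 (High-dimensional regime)** *$n/p\to c\in(0,\infty)$, and $\|\mu\|>0$ is fixed.*

**Assumption 2 (Initialization)** *The weights $w_j^0\sim\mathcal N(0,I_p)$ and the uniform signs $a_j^0$ are all independent.*

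**Assumption 3 (Activation)** *$\sigma$ is odd, smooth and bounded, each of its derivatives is bounded, and $\mathbb E\sigma'(\mathsf g)\ne0$ for $\mathsf g\sim\mathcal N(0,1)$.*

Sine and $\tanh$ are examples. Write $\theta$ for the parameters, $f(\theta)\in\mathbb R^n$ for the training outputs, $J$ for their Jacobian, and $K=JJ^\top$ for the NTK. Warm-up from $\eta_0$ to $\eta_{\rm f}>\eta_0$ in $T$ steps is

$$\theta_{k+1}=\theta_k-\eta^{(k)}J(\theta_k)^\top\big(f(\theta_k)-y-e_k\big),\qquad \eta^{(k)}=\eta_0+\frac kT(\eta_{\rm f}-\eta_0).\tag{1}$$

The $e_k$ are independent and uniform in the ball of radius $T^{-2}$. Some perturbation is needed, since otherwise an exact interpolator never moves, however unstable it becomes.

### 2.2. NTK, CK, and their high-dimensional equivalents

Let $G=X^\top X$ and

$$\alpha_1=(\mathbb E\sigma'(\mathsf g))^2,\qquad \alpha_0=\mathbb E\sigma(\mathsf g)^2-\alpha_1>0,\qquad \gamma_0=\mathbb E\sigma'(\mathsf g)^2-\alpha_1>0,$$

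$$A(\lambda)=\alpha_1\lambda+\alpha_0,\qquad B(\lambda)=\alpha_1\lambda+\gamma_0 .$$

At initialization, the CK is asymptotically $A(G)$ and the NTK is $A(G)+B(G)$ [8, 10].

The eigenvalue distribution of $G$ tends to the Marčenko–Pastur law $\mu_{\rm MP}$ with edges $\lambda_\pm=(1\pm\sqrt c)^2$. Put $\lambda_*=1+c+c\|\mu\|^2+\|\mu\|^{-2}$. The second eigenvalue of $G$ tends to $\lambda_+$, and the first tends to [3]

$$\lambda_\mu=\lambda_*\ \text{ if } c\|\mu\|^4>1,\qquad \lambda_\mu=\lambda_+\ \text{ otherwise}.$$

Let $v$ be a unit top eigenvector of $G$. We abbreviate $A_+=A(\lambda_+)$ and $A_\mu=A(\lambda_\mu)$, and likewise for $B$. We also use two probability measures from [8, Appendix C]:

$$\nu(d\lambda)=\frac{\sqrt{(\lambda-\lambda_-)^+(\lambda_+-\lambda)^+}}{2\pi c\|\mu\|^2(\lambda_*-\lambda)}\,d\lambda+\Big(1-\frac1{c\|\mu\|^4}\Big)^+\delta_{\lambda_*},\qquad \nu_y=\frac{\mu_{\rm MP}+\|\mu\|^2\nu}{1+\|\mu\|^2}.$$

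## 3. Main Results

Our first result concerns an arbitrary $C^4$ map $\theta\mapsto f(\theta)\in\mathbb R^n$ in fixed dimensions. Let $\mathcal M=\{f=y,\ K\succ0\}$, and let $P$ be the orthogonal projection onto its tangent space.

A *warm-up path* is a Lipschitz curve $z:[\eta_0,\eta_{\rm f}]\to\mathcal M$ for which there is a bounded measurable $\Lambda(\eta)\succeq0$ such that, almost everywhere,

$$z'=-P\,\nabla\operatorname{tr}(\Lambda K)(z),\qquad \eta K(z)\preceq2I,\qquad (2I-\eta K(z))\Lambda=0.\tag{2}$$

A point of $\mathcal M$ is *regular* if $P\nabla\operatorname{tr}(\Lambda K)\ne0$ for every nonzero $\Lambda\succeq0$ supported on the top eigenspace of $K$. Equivalently, $\lambda_{\max}(K)$ can be decreased to first order along $\mathcal M$.

**Theorem 1 (Limit of slow warm-up)** *Let $z$ be a warm-up path of regular points. Suppose that noiseless gradient descent from $\theta_0$ with constant step $\eta_0$ converges to $z(\eta_0)$. Then, for every $\epsilon>0$,*

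$$\max_{\epsilon T\le k\le T}\|\theta_k-z(\eta^{(k)})\|\to0\quad\text{in probability as }T\to\infty .$$

We now return to the network of Section 2. Define

$$s_*=\frac{A_+}{2A_\mu-A_+},\qquad \eta_1=\frac2{A_\mu+B_\mu},\qquad \eta_2=\frac{\eta_1}{s_*},\qquad \eta_3=\frac2{A_+}.$$

Then $\eta_1\le\eta_2<\eta_3$, and $\eta_1<\eta_2$ exactly when $c\|\mu\|^4>1$. Define continuous functions $s(\eta)$ and $q(\eta)$ as follows.

| Phase | Learning rate | $s$ | $q$ |
|---|---|---|---|
| Kernel | $\eta\le\eta_1$ | $1$ | $1$ |
| Spike | $\eta_1\le\eta\le\eta_2$ | $\eta_1/\eta$ | $\eta_1/\eta$ |
| Edge | $\eta_2\le\eta<\eta_3$ | $(2/\eta-A_+)/B_+$ | $s_*$ |

In the next two theorems, $0<\eta_0<\eta_1$ and $\eta_0<\eta_{\rm f}<\eta_3$ are fixed, and $s,q$ are evaluated at $\eta_{\rm f}$. Limits are in probability as $T\to\infty$, then $d\to\infty$, then $n,p\to\infty$.

**Theorem 2 (High-dimensional equivalent for the trained NTK)** *Under Assumptions 1–3, the network $\theta_T$ has vanishing training error, $\|a\|^2/d\to s$, and*

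$$\big\|K(\theta_T)-\big[A(G)+sB(G)-(1-q)A_\mu vv^\top\big]\big\|\to0 .$$

To describe the predictor, put

$$m_s(\lambda)=\sqrt s\left[\frac1{A(\lambda)+B(\lambda)}+\int_s^1\frac{dt}{2t^{3/2}\,(A(\lambda)+tB(\lambda))}\right].$$

Let $m=m_s$, except in a small neighborhood of an isolated spike $\lambda_\mu$, where $m=q^{-1/2}m_{s/q}$. Define the filter

$$F(\lambda)=\frac{1+(\gamma_0-\alpha_0)\,m(\lambda)}{B(\lambda)}.$$

**Theorem 3 (Precise predictor and test error)** *Under Assumptions 1–3, the test outputs of $\theta_T$ satisfy*

$$f(X')=\alpha_1X'^\top XF(G)y+\sqrt s\,\Big[f_0(X')-2\alpha_1X'^\top X\big(A(G)+B(G)\big)^{-1}f_0(X)\Big]+o(\sqrt n)\tag{3}$$

*in Euclidean norm. The test MSE $\frac1{2n}\|f(X')-y'\|^2$ tends to $\frac12[(1-M)^2+V]$, and the test misclassification rate tends to $\mathbb P(\mathsf g>M/\sqrt V)$, where*

$$M=c\,\alpha_1\|\mu\|^2\int F\,d\nu,$$

$$V=c\,\alpha_1^2\int\lambda F^2\,d\nu_y+s\left[\alpha_0+\alpha_1-4c\,\alpha_1^2\int\frac{\lambda B}{(A+B)^2}\,d\mu_{\rm MP}\right].$$

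**Proof sketch.** For Theorem 1, we add the squared distance to the path to a corrected energy of the oscillations. The leading terms cancel, so no spectral gap is needed. For Theorem 2, we construct an approximate solution of (2). In the edge phase its multiplier is spread over many eigenvectors, so only the readout moves. A monotonicity inequality with dimension-free constants forces the true path to follow it. The outputs depend on corrections of order $d^{-1/2}$ to this motion. We compute them by linear response to obtain Theorem 3. ■

## 4. Discussion

**The spike is removed.** In the spike phase, the isolated eigenvalue equals $2/\eta$. It meets the bulk edge at $\eta_2$ and then falls below it. At initialization, the condition number of the NTK grows like $\|\mu\|^2$. In the edge phase, the limiting spectrum lies in $[\min(\alpha_0,A_+/2),\,A_++B_+]$ for every signal strength.

**The learning rate selects the predictor.** For $s=1$ we have $F=2/(A+B)$, and (3) is the NTK predictor. Beyond $\eta_1$, the contribution of the random initialization is damped by exactly $\sqrt s$. As $\eta_{\rm f}\uparrow\eta_3$, it disappears and $F\to1/A$ on the bulk. When $c\|\mu\|^4\le1$, the network thus becomes the CK interpolant, which is the posterior mean of the Gaussian process defined by its initialization.

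**The last threshold is sharp in the following sense.** Below $\eta_3$, the proof gives $\|W-W^0\|_F=O(\sqrt d)$ for the first-layer matrix $W$. For fixed $\eta>\eta_3$, any parameter with $\eta K\preceq2I$ has $\|W-W^0\|_F\ge\kappa\sqrt{nd}$, which is the order of $\|W^0\|_F$. Indeed, $K\succeq\Sigma^\top\Sigma$ for $\Sigma=\sigma(WX)/\sqrt d$, so a positive fraction of the singular values of $\Sigma$ must fall by a constant. Mirsky's inequality then gives $\kappa\sqrt n\le\|\Sigma-\Sigma^0\|_F\le C\|W-W^0\|_F/\sqrt d$.

**Limitations.** The limits are iterated, and we give no rates in $T$ or $d$. Theorem 1 covers deep networks, but we solve (2) only for two layers.

## Appendix A. Useful lemmas

**Lemma 1 (Existence and speed)** *From a regular point with $\eta K\preceq2I$, a warm-up path exists for a short time. Every warm-up path satisfies $\|z'\|^2=2\eta^{-2}\operatorname{tr}\Lambda$ almost everywhere.*

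**Proof** Solve the first equation of (2) with $\Lambda=(K-2I/\eta)^+/\epsilon$. Near the starting point, regularity and compactness give $\|z'\|\ge\kappa\operatorname{tr}\Lambda$. Hence

$$\frac\epsilon2\big(\|\Lambda\|_F^2\big)'=-\|z'\|^2+2\eta^{-2}\operatorname{tr}\Lambda\le-\kappa^2(\operatorname{tr}\Lambda)^2+C\operatorname{tr}\Lambda .$$

So $\Lambda$ is bounded uniformly in $\epsilon$. Along a subsequence $\epsilon\to0$, the curves converge uniformly and the multipliers converge weak-$*$. Since $(K-2I/\eta)\Lambda=\epsilon\Lambda^2$, the limit solves (2).

For almost every $\eta$, the function $t\mapsto\operatorname{tr}[\Lambda(\eta)(K(z(t))-2I/t)]$ is differentiable and maximal at $t=\eta$. Its derivative therefore vanishes, which is the speed identity. ■

Since $\sigma$ is odd, we may replace each $(x_i,y_i)$ by $(y_ix_i,1)$, and we do so whenever the Gaussian mixture is involved. Put $\bar X=[X,X']$ and $\bar G=\bar X^\top\bar X$. Vectors of $\mathbb R^n$ are padded with zeros when viewed in $\mathbb R^{2n}$.

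**Lemma 2 (The data)** *The following hold in probability.*

*(a) $\|\bar X\|\le C$. For $w\sim\mathcal N(0,I_p)$, in operator norm,*
$$\mathbb E_w\,\sigma(\bar X^\top w)\sigma(\bar X^\top w)^\top=A(\bar G)+o(1),\qquad \bar G\circ\mathbb E_w\,\sigma'(\bar X^\top w)\sigma'(\bar X^\top w)^\top=B(\bar G)+o(1).$$

*(b) For continuous $\Phi$, $\ y^\top\Phi(G)y/n\to\int\Phi\,d\nu_y$ and $\mu^\top X\Phi(G)y/\sqrt p\to c\|\mu\|^2\int\Phi\,d\nu$.*

*(c) $\|v\|_\infty+\|\bar Gv\|_\infty\le n^{-1/3}$, and $\|\Phi(G)y\|_\infty=o(\sqrt n)$ for bounded $\Phi$. Let $\Pi_\delta$ be the spectral projector of $G$ on $[\lambda_+-\delta,\lambda_++\delta]$. Then $\max_i(\Pi_\delta)_{ii}$ and $\|\Pi_\delta y\|^2/n$ vanish as $n\to\infty$ and then $\delta\to0$.*

**Proof** (a) The norm bound is standard, and the entries of $\bar G-I$ are $O(\sqrt{\log n/n})$. By Hermite expansion and oddness, the off-diagonal entries of both matrices are $b_ib_l\bar G_{il}+O(|\bar G_{il}|^3)$, with $b_i=\mathbb E\sigma'(\|x_i\|\mathsf g)$. The cubic terms have vanishing row sums. The $b_i$ and the diagonal entries converge uniformly.

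(b) Rotate $\mu$ onto the first axis. Then $G=G_0+rr^\top$, where $r=(\|\mu\|y+\mathbf g)/\sqrt p$, the vector $\mathbf g$ is standard Gaussian, and $G_0$ is an independent Wishart matrix. Let $\mathfrak m$ be the Stieltjes transform of $\mu_{\rm MP}$, and put $\mathfrak n=\mathfrak m/(1+c(1+\|\mu\|^2)\mathfrak m)$. For resolvents, Sherman–Morrison gives the two limits $(\mathfrak m+\|\mu\|^2\mathfrak n)/(1+\|\mu\|^2)$ and $c\|\mu\|^2\mathfrak n$. The function $\mathfrak n$ is the Stieltjes transform of $\nu$ [8, Appendix C]. Uniform approximation extends the limits to continuous $\Phi$.

(c) The law of $G$ is invariant under rotations fixing $y$. So the components of $v$ and $\Phi(G)y$ orthogonal to $y$ have uniformly distributed directions. Likewise, the range of $\Pi_\delta$ lies in the span of $y$ and a uniformly distributed subspace of $y^\perp$ of dimension at most $\operatorname{rank}\Pi_\delta$. Concentration on the sphere gives the coordinate bounds. Given $X$, the test coordinates of $\bar Gv$ are Gaussian, with mean and standard deviation $O(p^{-1/2})$. Finally, neither $\mu_{\rm MP}$ nor $\nu_y$ has an atom at $\lambda_+$. ■

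For $u\in\mathbb R^{2n}$, set $g_u(w)=u^\top\sigma(\bar X^\top w)$ and $h_u=\nabla g_u$. Since $\|\bar X\|\le C$,

$$\|h_u\|\le C\|u\|,\qquad \|\nabla^2g_u\|+\|\nabla^3g_u\|\le C\|u\|_\infty.\tag{4}$$

**Lemma 3 (One neuron)** *Let $w\sim\mathcal N(0,I_p)$. The following hold uniformly over unit vectors $u,u'$ and $q\in[0,1]$.*

*(a) $g_u$ is centered and sub-Gaussian with a constant independent of $n$, and*
$$\mathbb Eg_ug_{u'}=u^\top A(\bar G)u'+o(1),\qquad \mathbb Eh_u^\top h_{u'}=u^\top B(\bar G)u'+o(1),$$
$$\operatorname{Var}(h_u^\top h_{u'})\le C(\|u\|_\infty+\|u'\|_\infty)^2 .$$

*(b) Put*
$$w^q=w-\frac{1-\sqrt q}{B_\mu}\,g_v(w)h_v(w),\qquad Q=I-\frac{1-\sqrt q}{B_\mu}\,vv^\top B(\bar G).$$
*Then $g_u(w^q)-g_{Qu}(w)$ and $h_u(w^q)-h_u(w)$ tend to zero in $L^2$.*

**Proof** Part (a) follows from Lemma 2(a), (4), Gaussian concentration and the Poincaré inequality.

For (b), let $\varpi=\|\bar X^\top h_v\|_\infty$. Each $x_i^\top h_v$ is $C\|v\|_\infty$-Lipschitz in $w$, and has mean $\sum_l\bar G_{il}b_lv_l=o(1)$ uniformly in $i$. By Lemma 2(c) and a union bound, $\varpi\to0$ in every $L^r$ with $r<\infty$. Taylor's formula gives

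$$\|h_u(w^q)-h_u(w)\|\le C|g_v|\varpi,\qquad |g_u(w^q)-g_u(w)-h_u^\top(w^q-w)|\le Cg_v^2\varpi .$$

Also $\|\nabla(h_u^\top h_v)\|\le C(\varpi+\|v\|_\infty)$. By Poincaré, $h_u^\top h_v$ may therefore be replaced by $u^\top B(\bar G)v$. ■

## Appendix B. Proof of Theorem 1

Constants in this appendix may depend on $f$ and on the path, but not on $T$. For $r\in\mathbb R^n$, write $K_r=r^\top Kr$ and $H_r=\sum_ir_i\nabla^2f_i$, so that $\nabla K_r=2H_rJ^\top r$.

**One step.** Near the path, each parameter is uniquely $\theta=\hat z+J(\hat z)^\top r$ with $\hat z\in\mathcal M$ and $r$ small. These coordinates are $C^3$. Put $D=2I-\eta K(\hat z)$. Since $f(\theta)-y=Kr+O(\|r\|^2)$, one step of (1) gives

$$r_+=(D-I)r+\mathcal Q(r)+O(\|r\|^3+T^{-2}),\tag{5}$$

where $\mathcal Q$ is quadratic, with coefficients Lipschitz in $(\hat z,\eta)$. Projecting the step onto the tangent space gives $\hat z_+-\hat z=-PH_{\eta Kr}J^\top r+O(\|r\|^3+T^{-2})$. Since $\eta Kr=2r-Dr$,

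$$\hat z_+-\hat z=-P\nabla K_r(\hat z)+O(\|r\|\|Dr\|+\|r\|^3+T^{-2}).\tag{6}$$

**A Lyapunov function.** Let $\delta=\hat z-z(\eta)$, and let $\omega=(\eta\lambda_{\max}(K(\hat z))-2)^+$ be the overshoot. The normal part of $\delta$ at either endpoint is $O(\|\delta\|^2)$. Taylor's formula and $\eta K(z)\preceq2I$ therefore give

$$-\langle\delta,P\nabla K_r(\hat z)\rangle\le K_r(z)-K_r(\hat z)+C\|\delta\|^2\|r\|^2\le\eta^{-1}r^\top Dr+C\|\delta\|^2\|r\|^2 .\tag{7}$$

In the same way, $\operatorname{tr}(\Lambda K(z))=2\operatorname{tr}\Lambda/\eta$ gives

$$-\langle\delta,z(\eta_+)-z(\eta)\rangle\le C(\omega+\|\delta\|^2)/T+CT^{-2}.\tag{8}$$

Let $S=(\eta K)^{-1}(\eta^{-1}I+D)$, which is positive definite near the path. Define

$$\mathcal C(r)=2\langle S(D-I)r,\mathcal Q(r)\rangle,\qquad E=r^\top Sr+\tfrac12\mathcal C(r).$$

By (5) and $I-(D-I)^2=\eta KD$, the increment of $r^\top Sr$ has quadratic part $-\eta^{-1}r^\top Dr-\|Dr\|^2$ and cubic part $\mathcal C(r)$. The form $\mathcal C$ is odd, and $r_+=-r+O(\|Dr\|+\|r\|^2+T^{-2})$. So the increment of $\mathcal C/2$ cancels this cubic part. The coefficients of $E$ change by $O(\|r\|^2+1/T)$. Thus

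$$E_+-E=-\eta^{-1}r^\top Dr-\|Dr\|^2+O\big(\|r\|^2(\|Dr\|+\|r\|^2+1/T)+T^{-2}\big).\tag{9}$$

Put $\mathcal V=\frac12\|\delta\|^2+E$, which is comparable to $\|\delta\|^2+\|r\|^2$. When (6)–(9) are combined, the terms $r^\top Dr$ cancel. Young's inequality then yields

$$\mathcal V_+-\mathcal V\le-\tfrac12\|Dr\|^2+C\mathcal V\,(\|r\|^2+1/T)+C\omega/T+CT^{-2}.\tag{10}$$

Fix a small $\mathcal V_*>0$. By the hypothesis on $\theta_0$, we can make $\mathcal V_{k_0}$ arbitrarily small by fixing $k_0$ large and then taking $T$ large. Let $k_1$ be the first time after $k_0$ at which $\mathcal V>\mathcal V_*$, or $T$ if there is none. All sums below run over $k_0\le k<k_1$.

**The total oscillation is bounded.** Fix a point of the path. By regularity and convex separation, there is a vector $b$ with $\langle b,P\nabla K_r\rangle>0$ for all nonzero $r\in\ker D$. By compactness,

$$\langle b,P\nabla K_r\rangle\ge\kappa\|r\|^2-C\|Dr\|^2\quad\text{for all }r.$$

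This inequality survives small changes of $(\hat z,\eta)$ and convex combinations of $b$. A partition of unity gives a Lipschitz $b(\eta)$ for which it holds near the whole path.

Take the inner product of (6) with $b(\eta^{(k)})$ and sum by parts. This gives $\sum\|r_k\|^2\le C+C\sum\|D_kr_k\|^2$. Summing (10) gives $\sum\|D_kr_k\|^2\le C+C\mathcal V_*\sum\|r_k\|^2$. For $\mathcal V_*$ small, we conclude that $\sum\|r_k\|^2\le C$. Gronwall's inequality in (10) now gives

$$\max_{k_0\le k\le k_1}\mathcal V_k\le C\Big(\mathcal V_{k_0}+\frac1T\sum\omega_k+\frac1T\Big).\tag{11}$$

**The average overshoot vanishes.** Cut time into windows of length $\ell=\lfloor\sqrt T\rfloor$. Call a window *quiet* if it ends before $k_1$ and its sum of $\|r_k\|^2$ is at most $T^{-1/4}$. Only $O(T^{1/4})$ windows starting before $k_1$ are not quiet, and they contribute $O(T^{-1/4})$ to the average of $\omega$. During a quiet window, $\theta_k$ stays within $CT^{-1/8}$ of the initial foot point $\hat z$, and $\omega$ changes by $o(1)$.

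Fix $\epsilon>0$ and condition on a past for which $\omega\ge\epsilon$ at the start of a window. The symmetric matrix $L=I-\eta J(\hat z)^\top J(\hat z)$ has an eigenvalue of modulus at least $1+\epsilon$, and at most $n$ eigenvalues of modulus above $1$. Hence some open subinterval of $[1,1+\epsilon]$ of length $\epsilon/n$ contains no eigenvalue modulus. Split the parameter space at this gap.

Consider two noise sequences that both make the window quiet. Suppose they differ only at its first step, by $t$ times a unit top eigenvector of $K(\hat z)$. After that step, the difference $\Delta$ of the two trajectories evolves by $\Delta_+=(L+o(1))\Delta$. It starts in the cone where the component above the gap dominates. For large $T$ this cone is invariant, and the dominant component grows by a factor of at least $1+\epsilon/(2n)$ per step. Since $\Delta$ remains bounded, $|t|\le Ce^{-\kappa\ell}$, with $\kappa$ depending on $\epsilon$.

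By Fubini's theorem, the conditional probability that this window is quiet is at most $CT^2e^{-\kappa\ell}$. A union bound shows that, with probability tending to one, $\omega\le2\epsilon$ throughout all quiet windows. Hence $T^{-1}\sum\omega_k\to0$ in probability.

The right side of (11) is therefore arbitrarily small. It follows that $k_1=T$ with probability tending to one, and the theorem is proved. ■

## Appendix C. Proof of Theorem 2

We condition on data satisfying Lemma 2. From now on, $C$ and $\kappa$ are independent of $n$ and $d$, while $C_n$ may depend on the data. We write $o_d(1)$ for convergence in probability as $d\to\infty$, and $o(1)$ for the iterated limit.

Write $z_j=(a_j,w_j)$, let $\langle\cdot\rangle$ be the average over $j$, and let $\|\cdot\|_d$ be the associated $L^2$ norm. For fixed $n$, the uniform law of large numbers transfers Lemma 3 to $\langle\cdot\rangle$, simultaneously for all $u,u',q$. This includes the bound $\sup_{\|u\|=1}\langle e^{\kappa g_u(w^0)^2}\rangle\le C$.

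Set
$$\varphi_u(a,w)=a\,g_u(w),\qquad \psi_u=\|\nabla\varphi_u\|^2=g_u^2+a^2\|h_u\|^2,$$
and let $\psi_\Lambda=\sum_i t_i\psi_{u_i}$ for $\Lambda=\sum_it_iu_iu_i^\top$. Let $U(z)u=(\nabla\varphi_u(z_j))_j$. Then $K$ is the training block of $U^*U$, and $\operatorname{tr}(\Lambda K)=\langle\psi_\Lambda\rangle$. Let $\Theta$ be the first-layer part of $K$, so that $u^\top\Theta u=\langle a^2\|h_u\|^2\rangle$. By (4), when all readouts are bounded by $2$,

$$\|U(z)-U(\bar z)\|\le C\|z-\bar z\|_d.\tag{12}$$

After dividing $\Lambda$ by $d$, equation (2) and the speed identity become

$$z_j'=-\nabla\psi_\Lambda(z_j)+d^{-1/2}\nabla\varphi_\rho(z_j),\qquad \|z'\|_d^2=2\eta^{-2}\operatorname{tr}\Lambda,\tag{13}$$

where $\rho\in\mathbb R^n$ enforces $Jz'=0$.

**An approximate solution.** Call $(z,\Lambda)$ an *$\epsilon$-solution* if $z(\eta_0)=z^0$, $|a_j|\le1$, $\Lambda\succeq0$, $\operatorname{tr}\Lambda\le C$, and

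$$\|z'+\nabla\psi_\Lambda(z)\|_d\le\epsilon,\qquad K(z)\preceq(2/\eta+\epsilon)I,\qquad \operatorname{tr}(\Lambda K(z))\ge2\operatorname{tr}\Lambda/\eta-\epsilon .$$

Let $B_*=B_\mu$ for $\eta<\eta_2$, and $B_*=B_+$ afterwards. Using Lemma 3(b), define

$$z_j^\sharp=\big(\sqrt s\,a_j^0,\ (w_j^0)^q\big),\qquad \operatorname{tr}\Lambda^\sharp=-\frac{s'}{4sB_*}.$$

In the spike phase, take $\Lambda^\sharp$ proportional to $vv^\top$. In the edge phase, take it proportional to the projector $\Pi$ onto the $k=\lfloor\sqrt n\rfloor$ eigenvectors of $G$ following $v$. Their eigenvalues tend to $\lambda_+$. Lemma 3 gives, uniformly in unit $u$,

$$U(z^\sharp)u=\big(g_{Qu}(w^0),\ \sqrt s\,a^0h_u(w^0)\big)+o(1).\tag{14}$$

On the training coordinates, $Q=I-(1-\sqrt q)vv^\top+o(1)$. Therefore

$$\Theta(z^\sharp)=sB(G)+o(1),\qquad K(z^\sharp)=A(G)+sB(G)-(1-q)A_\mu vv^\top+o(1).\tag{15}$$

The bulk edge of this kernel is $A_++sB_+$, and its eigenvalue at $v$ is $qA_\mu+sB_\mu$. Inside the spike phase, the latter equals $2/\eta$ and the former is smaller. Inside the edge phase, the former equals $2/\eta$ and the latter is smaller by $(s_*-s)(B_\mu-B_+)$. This verifies both conditions on $K$.

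For the differential equation, note that

$$\nabla\psi_u=2\big(a\|h_u\|^2,\ g_uh_u+a^2(\nabla^2g_u)h_u\big).$$

The eigenvectors in use have $\|u\|_\infty=o(1)$. So the last term is negligible, and $\|h_u\|^2$ concentrates at $B_*$. This gives the readout equation. In the spike phase, $g_v(w^\sharp)=\sqrt q\,g_v(w^0)+o(1)$ gives the first-layer equation. In the edge phase, $w^\sharp$ is constant. The remaining force is a bounded multiple of $k^{-1}h_u$ with $u=\Pi\sigma(X^\top w^\sharp)$, whose $\|\cdot\|_d$ norm is $O(k^{-1/2})$. Hence $(z^\sharp,\Lambda^\sharp)$ is an $o(1)$-solution.

**Stability.** Let $(z^1,\Lambda^1)$ and $(z^2,\Lambda^2)$ be $\epsilon$-solutions, and put $\Delta=z^1-z^2$. The conditions on $K$ give

$$\langle\psi_{\Lambda^1}(z^2)-\psi_{\Lambda^1}(z^1)\rangle+\langle\psi_{\Lambda^2}(z^1)-\psi_{\Lambda^2}(z^2)\rangle\le C\epsilon .$$

Up to $2\epsilon\|\Delta\|_d$, the left side differs from $\frac12(\|\Delta\|_d^2)'$ only by first-order Taylor remainders. By (4), for unit $u$, the remainder of $\psi_u$ at neuron $j$ is at most

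$$C\|\Delta_j\|^2+C|g_u(w_j^2)|\min(\|\Delta_j\|,\|\Delta_j\|^2).$$

We use this bound in two ways.

(S1) Since $|g_u|\le C_n$, Gronwall's inequality shows that any two $o_d(1)$-solutions stay within $o_d(1)$ of each other.

(S2) If $z^2=z^\sharp$, then $|g_u(w^\sharp)|\le|g_u(w^0)|+C|g_v(w^0)|$ is uniformly sub-Gaussian. Truncating it at a level $R\ge1$ gives
$$(\|\Delta\|_d^2)'\le C\big(R\|\Delta\|_d^2+\epsilon+e^{-\kappa R^2}\big),$$
so $\|\Delta\|_d^2\le Ce^{CR}(\epsilon+e^{-\kappa R^2})$. Let $\epsilon\to0$ and then $R\to\infty$. Thus every $o(1)$-solution stays within $o(1)$ of $z^\sharp$.

**The true path.** Since $\eta_0<\eta_1$, constant-step descent is in the kernel regime [13]. For fixed data, its residual decays geometrically, so each neuron moves by $O(d^{-1/2})$ and $K$ changes by $O(d^{-1/2})$. It converges to a point $z(\eta_0)\in\mathcal M$ satisfying, uniformly in $j$,

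$$\sqrt d\,(z_j(\eta_0)-z_j^0)=\nabla\varphi_{\rho_0}(z_j^0)+o_d(1),\qquad \rho_0=K(z^0)^{-1}(y-f_0(X)).\tag{16}$$

Start a warm-up path there. Define its *shadow* by
$$\tilde z_j'=-\nabla\psi_\Lambda(\tilde z_j),\qquad \tilde z(\eta_0)=z^0.$$
Its readouts keep their signs and decrease in modulus. Stop the path if $\|z-z^\sharp\|_d$ reaches a small constant, or if $\max_j\|z_j-\tilde z_j\|$ reaches $d^{-1/3}$.

Until then, (12) and (15) give $K\succeq\Theta\succeq\kappa I$. The vector $P(a,0)=(a,0)-J^\top K^{-1}y$ is tangent to $\mathcal M$, and the derivative of $K$ along it is $2\Theta+o_d(1)$. So all these points are regular, and $\|z'\|_d\ge\kappa\operatorname{tr}\Lambda$. By (13), $\operatorname{tr}\Lambda\le C$. By Lemma 1, the path continues until it is stopped or reaches $\eta_{\rm f}$.

Next consider the shadows of *all* multipliers with trace at most $C$. For a fixed multiplier, $(|\tilde a_j|,\tilde w_j)$ does not depend on the signs $a^0$. Integration by parts and Gronwall's inequality show that each shadow neuron is $C_n$-Lipschitz in the path $\int\Lambda$, for the supremum norm. These Lipschitz paths have metric entropy at most $C_n/\epsilon$ at scale $\epsilon$.

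The functions $\varphi_u$ and $\nabla\varphi_u^\top\nabla\psi_{u'}$ are odd in $a$. Given $w^0$, their sums over the shadow neurons, divided by $\sqrt d$, are therefore Rademacher processes. Since $\int_0^1\epsilon^{-1/2}d\epsilon<\infty$, Dudley's entropy bound [18, Chapter 8] gives the following.

(R) As $d\to\infty$, these sums are bounded in probability, uniformly over the multiplier, $\eta$ and unit $u,u'$. They are also asymptotically equicontinuous with respect to $\|\cdot\|_d$.

Put $Y_j=\sqrt d\,(z_j-\tilde z_j)$. The constraint $Jz'=0$ reads
$$u^\top K\rho=d^{-1/2}\sum_j(\nabla\varphi_u^\top\nabla\psi_\Lambda)(z_j)\qquad(u\in\mathbb R^n).$$
By (R), $\|\rho\|\le C_n(O_{\mathbb P}(1)+\max_j\|Y_j\|)$. Together with (13), (16) and Gronwall's inequality, this gives $\max_j\|Y_j\|=O_{\mathbb P}(1)$ for fixed data.

Thus the shadow is an $o_d(1)$-solution, and (S2) gives $\sup_\eta\|z-z^\sharp\|_d=o(1)$. With probability tending to one, neither stopping condition is met. Theorem 1, (12) and (15) now prove Theorem 2. ■

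## Appendix D. Proof of Theorem 3

We keep the notation of Appendix C. Write $U=U(\tilde z)$ and $H=(\nabla^2\psi_\Lambda(\tilde z_j))_j$. Let $\zeta\in\mathbb R^{2n}$ be the output of the shadow network on $\bar X$. Taylor expansion gives

$$Y'=-HY+U\rho+o_d(1),\qquad f(\bar X)=\zeta+U^*Y+o_d(1).\tag{17}$$

**The shadow output.** Repeat the construction with the same $w^0$ and an independent copy of the signs. Apply the resulting multiplier to the original neurons, and call this shadow $z^\circ$. Since $\psi$ is even in $a$, it is an $o_d(1)$-solution. By (S1) and (R), its output $\zeta^\circ$ satisfies $\zeta^\circ-\zeta=o_d(1)$.

The variables $(|a^\circ|,w^\circ)$ are independent of the original signs. Averaging over those signs gives

$$\mathbb E\|\zeta^\circ-\sqrt s f_0(\bar X)\|^2\le Cn\big\||a^\circ|-\sqrt s\big\|_d^2+C\|w^\circ-w^0\|_d^2=o(n).$$

Hence, both at $\eta_{\rm f}$ and after integration in $\eta$,

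$$\|\zeta-\sqrt sf_0(\bar X)\|=o(\sqrt n).\tag{18}$$

By the central limit theorem, $f_0(\bar X)$ is asymptotically Gaussian as $d\to\infty$, with covariance $A(\bar G)+o(1)$.

**The multiplier.** The range of $\Lambda$ lies in the eigenspace of $K(z)$ for $2/\eta$. By (15), the following hold locally uniformly in $\eta\notin\{\eta_1,\eta_2\}$:

- In the kernel phase, $\Lambda=0$.
- In the spike phase, unit vectors in its range are within $o(1)$ of $\pm v$.
- In the edge phase, they are within $o(1)$ of the range of $\Pi_\delta$, for every $\delta>0$.

By Lemma 2(c), every such vector $u$ has $\|u\|_\infty=o(1)$ and $B(G)u=B_*u+o(1)$. Now $\langle\tilde a^2\rangle'=-4\operatorname{tr}(\Lambda\Theta(\tilde z))$ and $\langle\tilde a^2\rangle=s+o(1)$. Consequently

$$\hat\tau(\eta):=\int_{\eta_0}^\eta2B_*\operatorname{tr}\Lambda=-\tfrac12\log s(\eta)+o(1).\tag{19}$$

**The linear response.** Use $\tau\ge0$ as time, with $s=e^{-2\tau}$, $q=\max(s,s_*)$, and $Q=I-(1-\sqrt q)vv^\top$ on $\mathbb R^n$. Define $\xi,\chi,\rho^\sharp\in\mathbb R^n$ by

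$$\dot\xi=-\xi+Q\rho^\sharp,\qquad \dot\chi=-\mathbf 1_{s>s_*}vv^\top\chi+\sqrt s\,\rho^\sharp,\tag{20}$$

$$\sqrt sf_0(X)+QA(G)\xi+\sqrt s\,B(G)\chi=y,\tag{21}$$

with $\xi(0)=\chi(0)=(A(G)+B(G))^{-1}(y-f_0(X))$.

This system is diagonal in the eigenbasis of $G$. In any coordinate other than that of $v$, differentiating (21) gives $\rho^\sharp=y/(A+sB)$. Hence

$$\xi=m_s\,y-\frac{\sqrt s\,f_0}{A+B}.$$

In the coordinate of $v$, the term $v^\top f_0(X)=O_{\mathbb P}(1)$ is negligible. While $s>s_*$, we have $\xi=\chi=y/(\sqrt s(A+B))$. Afterwards, $\rho^\sharp=y/(qA+sB)$. In both cases, $\xi=q^{-1/2}m_{s/q}\,y$. Altogether,

$$\xi=m(G)y-\sqrt s\,(A(G)+B(G))^{-1}f_0(X)+o(\sqrt n).\tag{22}$$

The vector $\chi$ is obtained by applying bounded functions of $G$, Lipschitz in $\tau$, to $y$ and $f_0(X)$. Lemma 2(c) and the Gaussian limit of $f_0$ give $\|\chi\|_\infty=o(\sqrt n)$. They also give $u^\top\chi=o(\sqrt n)$ for unit $u$ in the range of $\Lambda$ during the edge phase.

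Put $\hat Y=(g_\xi(w^0),a^0h_\chi(w^0))$, with $\xi$ and $\chi$ evaluated at $\hat\tau(\eta)$. By (4), for unit $u$ and any $\mathsf y=(\mathsf y_a,\mathsf y_w)$,

$$\nabla^2\psi_u\,\mathsf y=2\big(\|h_u\|^2\mathsf y_a,\ h_uh_u^\top\mathsf y_w\big)+O\big(\|u\|_\infty(1+|g_u|)\|\mathsf y\|\big).\tag{23}$$

We need moments along the shadow. Let $\Gamma_j=1+\psi_\Lambda(\tilde z_j)^{1/2}$. Then

$$\|\tilde z_j'\|+\|H_j\|\le C\Gamma_j,\qquad \Gamma_j\le C\big(1+\psi_\Lambda(z_j^0)^{1/2}+\|\tilde w_j-w_j^0\|\big).$$

By the Gronwall and Jensen inequalities, $\Gamma_j$, $\int\Gamma_j$ and $g_u(\tilde w_j)$ for unit $u$ are sub-Gaussian under $\langle\cdot\rangle$, with constants independent of $n$.

In (23), replace $h_u(\tilde w)$ by $h_u(w^0)$ using (S2) and Lemma 3(b). Then apply Lemma 3(a). This gives

$$H\hat Y=\hat\tau'\big(g_\xi,\ \mathbf 1_{\eta<\eta_2}\,a^0(v^\top\chi)h_v\big)+o(\sqrt n).$$

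By (19), the indicator here and the one in (20) disagree on a set of $\hat\tau$-length $o(1)$. Using (12), (14) and (20), we obtain

$$\hat Y'=-H\hat Y+U(\hat\tau'\rho^\sharp)+\mathcal E,\qquad \int\|\mathcal E\|_d\,d\eta=o(\sqrt n).\tag{24}$$

Every term is $O(\sqrt n)$ in $L^8$. By interpolation, the error bound also holds in $L^4$.

**Closing the estimate.** By (16), (17) and (24), we may write $Y-\hat Y=UN+\mathcal R$, where

$$N=\rho_0-\xi(0)+\int(\rho-\hat\tau'\rho^\sharp),\qquad \mathcal R'=-H\mathcal R-(HU+U')N-\mathcal E+o_d(1),$$

and $\mathcal R(\eta_0)=o_d(1)$. At neuron $j$, the propagator of this equation is bounded by $\exp(C\int\Gamma_j)$. The term $(HU+U')N$ is bounded there by $C\Gamma_j(\|N\|+|g_N(\tilde w_j)|)$. Hölder's inequality gives

$$\|\mathcal R(\eta)\|_d\le C\int_{\eta_0}^\eta\|N\|+o(\sqrt n).$$

On the training coordinates, $f(X)=y$. Subtract (21) from (17), and use (14) and $K\succeq\kappa I$, to get

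$$\|N\|\le C\|\mathcal R\|_d+C\|\zeta-\sqrt sf_0(\bar X)\|+o(\sqrt n).$$

Gronwall's inequality and (18) yield $\|Y-\hat Y\|_d=o(\sqrt n)$ at $\eta_{\rm f}$.

**The predictor.** By (14), (17), (18) and the form of $Q$ in Lemma 3(b),

$$f(\bar X)=\sqrt sf_0(\bar X)+A(\bar G)\xi+B(\bar G)\hat\chi+o(\sqrt n)$$

for a vector $\hat\chi$ supported on the training coordinates. The training block determines $\hat\chi$ and gives

$$\xi+\hat\chi=B(G)^{-1}\big[y-\sqrt sf_0(X)+(\gamma_0-\alpha_0)\xi\big]+o(\sqrt n).$$

The test block is $\sqrt sf_0(X')+\alpha_1X'^\top X(\xi+\hat\chi)+o(\sqrt n)$. Substituting (22) and applying Theorem 1 proves (3).

**The test error.** In law, and up to $o(\sqrt n)$, we can write $f_0(\bar X)=\sqrt{\alpha_1}\,\bar X^\top\mathbf g+\sqrt{\alpha_0}\,\mathbf e$ with independent standard Gaussian vectors $\mathbf g$ and $\mathbf e$. By (3), the test margins are then $x_i'^\top\beta+\sqrt{s\alpha_0}\,\mathbf e_{n+i}$, up to $o(\sqrt n)$ in norm, where

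$$\beta=\alpha_1XF(G)y+\sqrt s\,\beta^0,\qquad \beta^0=\sqrt{\alpha_1}\,\mathbf g-2\alpha_1X\big(A(G)+B(G)\big)^{-1}f_0(X).$$

Given $X$, the vector $\beta^0$ is centered Gaussian with bounded covariance. Computing the trace of this covariance gives

$$\frac{\|\beta^0\|^2}p\to\alpha_1-4c\,\alpha_1^2\int\frac{\lambda B}{(A+B)^2}\,d\mu_{\rm MP}.$$

Its contributions to $\mu^\top\beta/\sqrt p$ and to the cross term in $\|\beta\|^2/p$ vanish. Lemma 2(b) therefore gives $\mu^\top\beta/\sqrt p\to M$ and $\|\beta\|^2/p+s\alpha_0\to V$.

Given $\beta$, the margins are independent Gaussian variables with this mean and variance. Their empirical law converges to $\mathcal N(M,V)$ together with its second moment. Since $V\ge s\alpha_0>0$, both error formulas follow. ■
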